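\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsfonts,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}

\begin{document}

\title[Moderate deviations for contracting arrays]
{Moderate deviation principle for arrays of contracting Markov
chains. The exact range of scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n=\sum_{k=1}^nH_k(X_k)$, where $X_k=f_k(X_{k-1},\xi_k)$ starts
from a nonrandom point and the $H_k$ are uniformly Lipschitz. The
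maps $f_k$ are Lipschitz in the noise and contract in mean at a rate
$\varrho<1$. The $\xi_k$ are independent and stochastically dominated
by a square integrable envelope. The maps, the summands, the rate and
the envelope may depend on $n$. For $n(1-\varrho)\ge1$,
$s_n^2\le n(1-\varrho)^{-2}$ and $a_n\to\infty$, we give a necessary
and sufficient condition for $(S_n-ES_n)/(a_ns_n)$ to obey the
Gaussian moderate deviation principle for every array of this class
with convergent $s_n^{-2}\cov(S_n)$. For a fixed exponential envelope
(Cram\'er's condition) it reads
$$
\frac{a_n}{s_n}\Big[\frac1{(1-\varrho)^{3/2}}+\frac1{1-\varrho}
\log\Big(e+\frac n{(1-\varrho)^2s_n^2}\Big)\Big]\to0 .
$$
The main tool is an estimate of the complex Laplace transform in
terms of the actual variance, obtained from a multiplicative Poisson
equation.
\end{abstract}
\maketitle

\section{Introduction and discussion}

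Consider a Markov chain in $\R^d$ and an additive functional of it,
\begin{equation}\label{chain}
X_k=f_k(X_{k-1},\xi_k),\quad 1\le k\le n,\qquad
S_n=\sum_{k=1}^nH_k(X_k).
\end{equation}
Here $X_0$ is nonrandom, $\xi_1,\dots,\xi_n$ are independent random
vectors, the $f_k$ are measurable and $H_k:\R^d\to\R^p$. Suppose that
$a_n\to\infty$ and
\begin{equation}\label{cov}
s_n^{-2}\cov(S_n)\to B .
\end{equation}
We say that the moderate deviation principle (MDP) holds if
$(S_n-ES_n)/(a_ns_n)$ satisfies the large deviation principle with
speed $a_n^2$ and rate function
\begin{equation}\label{rate}
I(y)=\begin{cases}\frac12\langle y,B^\oplus y\rangle,&B^\oplus By=y,\\
\infty,&\text{otherwise},\end{cases}
\end{equation}
where $B^\oplus$ is the Moore--Penrose pseudoinverse of $B$.

Delyon, Juditsky and Liptser \cite{DJL} proved the MDP for one
homogeneous chain, with $s_n=\sqrt n$ and $a_ns_n=n^\alpha$,
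$\frac12<\alpha<1$. They work with a strict contraction $f$ or a
stable linear recursion, a Lipschitz $H$, and noise satisfying
Cram\'er's condition. No irreducibility is required.

Much more is now known about a fixed stationary process. Dedecker,
Merlev\`ede, Peligrad and Utev \cite{DMPU} obtained a functional MDP
for bounded sequences which covers bounded contracting chains. Jirak
\cite{Ji} found the exact tail asymptotics, in optimal zones, for
weakly dependent stationary functions of i.i.d.\ variables with
positive limit variance. Explicit upper bounds for the tails of
contracting chains are given in \cite{DGW,JO,DF,DMNS}.

When the chain changes with $n$, two things can degenerate: the
contraction rate $\varrho$ may tend to one, and the variance may be
much smaller than $n$. For the central limit theorem this problem goes
back to Dobrushin \cite{Do}; see also Peligrad \cite{Pe}. Deviations
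of nonhomogeneous chains under mixing or ellipticity assumptions are
studied in \cite{SS,DS,Ha}, and an MDP for locally stationary chains
is given in \cite{HW}. For $\varrho\to1$, the MDP is known for
covariances and least squares estimates in linear models
\cite{MWY,Pr}. For i.i.d.\ summands the exact tail conditions are due
to Ledoux \cite{Le} and Eichelsbacher and L\"owe \cite{EL}.
Merlev\`ede and Peligrad \cite{MP} gave sufficient conditions of
Lindeberg type for independent arrays.

In this paper we determine the scales $a_n$ at which the MDP holds
throughout the class \eqref{chain}, given the contraction rate, the
size of the variance and an envelope for the noise. The answer
consists of two conditions. The first is
$$
a_n=o\big(s_n(1-\varrho)^{3/2}\big).
$$
The second is an exponential Lindeberg condition on the envelope, of
the kind used in \cite{MP}. Together they are sufficient. If either
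one fails, then the MDP fails for a scalar autoregression. To our
knowledge, such a criterion was not available even under Cram\'er's
condition. Both main theorems of \cite{DJL} are special cases of it.

The proof in \cite{DJL} replaces $S_n$ by a martingale, using the
Poisson equation, and then studies its stochastic exponential. We use
the multiplicative Poisson equation instead (cf.\ \cite{BM,KM}). The
logarithm of the Laplace transform is then the mean of the logarithm
$Q$ of a stochastic exponential. The key step bounds the variance of
$Q$ by a small multiple of its mean, up to a term due to large jumps.
This closes the estimate in terms of $\Var S_n$ rather than $n$. We
also show that the Laplace transform has no zeros in a complex disc.
Passing from such a disc to Gaussian behaviour is a known device; see
\cite{Br,MS}.

\section{Formulation of main result}

We write $|\cdot|$ for the Euclidean norm. Fix $K\ge1$,
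$\beta\in(0,\frac13]$ and the dimension $p$. Everything else may
depend on $n$, including $d$, and this index is usually omitted. The
integer $n$ tends to infinity through any infinite set. Put
$$
\omega(r)=r^\beta+r,\qquad
[g]=\sup_{x\ne y}\frac{|g(x)-g(y)|}{\omega(|x-y|)} .
$$
Let $X^{j,x}_k$, $k\ge j$, solve the recursion \eqref{chain} with the
value $x$ at time $j$.

\begin{assumption}\label{A1}
For some $\varrho\in[0,1)$, all $j\le k$ and all $x,y,v,v'$,
$$
E|X^{j,x}_k-X^{j,y}_k|\le K\varrho^{k-j}|x-y|,\qquad
|f_k(x,v)-f_k(x,v')|\le K|v-v'| .
$$
\end{assumption}

\begin{assumption}\label{A2}
There is a random variable $\Xi\ge0$ with $E\Xi^2=1$ such that
$P(|\xi_k|>r)\le P(\Xi>r)$ for all $k$ and $r$.
\end{assumption}

\begin{assumption}\label{A3}
$[H_k]\le1$ for all $k$. In particular, any $1$-Lipschitz functions
are allowed.
\end{assumption}

Set $\eps=1-\varrho$. Changing $\xi_k$ from $v$ to $v'$ changes
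$E(S_n|\xi_1,\dots,\xi_k)$ by at most
$\sum_{i\ge0}\omega(K^2\varrho^i|v-v'|)\le C\eps^{-1}\omega(|v-v'|)$,
by Jensen's inequality. Since martingale differences are orthogonal,
\begin{equation}\label{varbound}
E|S_n-ES_n|^2\le Cn\eps^{-2},\qquad C=C(K,\beta).
\end{equation}
Accordingly, we consider normalizations with
\begin{equation}\label{stand}
a_n\to\infty,\qquad 0<s_n\le \sqrt n/\eps,\qquad n\eps\ge1 .
\end{equation}
Introduce
$$
t=\frac{a_n}{\eps s_n},\qquad Z=t\,\Xi,\qquad
\ell_n(\theta)=\frac n{a_n^2}\,
E\Big(Z^2+e^{\theta(Z\wedge a_n^2)};\ Z>\frac1\theta\Big).
$$
Our two conditions are
\begin{gather}
t^2/\eps\to0,\tag{D}\label{D}\\
\ell_n(\theta)\to0\quad\text{for every }\theta\ge1.\tag{L}\label{L}
\end{gather}

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3}, \eqref{cov} and \eqref{stand}
hold. Then \eqref{D} and \eqref{L} imply the MDP with speed $a_n^2$
and rate function \eqref{rate}.
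\end{theorem}

\begin{remark}
The matrix $B$ may be singular. The individual maps $f_k(\cdot,v)$
need not be contractions, or even continuous. No exponential moment
of the noise is assumed, and no growth of $s_n$ is required beyond
what \eqref{D} and \eqref{L} impose.
\end{remark}

Neither condition can be weakened, whatever the parameters are.

\begin{theorem}\label{T2}
Let $\varrho\in[0,1)$, $s_n$ and $a_n$ satisfy \eqref{stand}, and let
$\Xi\ge0$, $E\Xi^2=1$. Suppose that \eqref{D} or \eqref{L} fails.
Then, along a subsequence, there are scalar chains
\begin{equation}\label{AR}
X_k=\varrho X_{k-1}+\xi_k,\qquad X_0=0,
\end{equation}
with $\xi_1,\dots,\xi_n$ i.i.d., and real $1$-Lipschitz functions
$H_k$, such that Assumptions \ref{A1}--\ref{A3} (with $K=1$) and
\eqref{cov} hold, but the MDP does not.
\end{theorem}

Thus necessity refers to the whole class. A particular chain may obey
the MDP in a wider range.

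For the usual tails the criterion is explicit. Let $Y\ge1$ be a random
variable with $P(Y>r)=e^{-r}$ for $r\ge1$.

\begin{corollary}\label{C}
Fix $\nu\ge0$ and let $\Xi=\kappa Y^\nu$, where
$\kappa=(EY^{2\nu})^{-1/2}$. Under \eqref{stand}, conditions
\eqref{D} and \eqref{L} both hold if and only if
\begin{equation}\label{range}
\frac{a_n}{s_n}\Big[\frac1{\eps^{3/2}}
+\frac1\eps\log^\nu\Big(e+\frac n{\eps^2s_n^2}\Big)
+\frac{a_n^{2\nu-2}}\eps\Big]\to0 .
\end{equation}
\end{corollary}

The case $\nu=1$ is Cram\'er's condition, since a fixed scale factor
of the noise can be absorbed into $K$. For $\nu\le1$ the last term in
\eqref{range} is redundant.

\section{Preliminaries}

\subsection{An estimate for the Laplace transform}

In this section $(X_k)_{0\le k\le n}$ is any Markov chain in $\R^d$
with nonrandom $X_0$, transition kernels $P_k$ and natural filtration
$(\F_k)$. We write $E_{j,x}$ for the expectation when the chain starts
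from $x$ at time $j$, and set
$$
P_{j,k}g(x)=E_{j,x}g(X_k),\qquad
\eta_k=\int|X_k-y|\,P_k(X_{k-1},dy).
$$
We suppose that the following hold for some $\eps\in(0,1]$.

\smallskip\noindent
{\bf (1)} For all $j,x,y$, the chains started from $x$ and $y$ at time
$j$ have a coupling $(X_k,X_k')_{k\ge j}$ with
$E|X_k-X_k'|\le Ke^{-\eps(k-j)}|x-y|$.

\smallskip\noindent
{\bf (2)} $E_{k-1,x}\,\eta_k^2e^{\eta_k}\le\eps$ for all $k$ and $x$.

\smallskip\noindent
{\bf (3)} The functions $H_k$ are real and $[H_k]\le\eps$.

\smallskip
Put
$$
S=\sum_{k=1}^nH_k(X_k),\qquad
J=\sum_{k=1}^nE\big(\eta_k^2e^{\eta_k};\ \eta_k>1\big).
$$
In this section and the next, $c$, $C$, $C_1$ are positive constants
depending only on $K$ and $\beta$. The values of $c$ and $C$ may
change from line to line.

\begin{proposition}\label{P}
Under {\bf (1)}--{\bf (3)}, for $|z|\le c$,
$$
\Big|\log Ee^{z(S-ES)}-\frac{z^2}2\Var S\Big|\le C|z|^3(\Var S+J).
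$$
\end{proposition}

The rest of the section is the proof of this proposition.

\subsection{Moments and coupling}

Let $\|W\|_r$ denote the $L^r$ norm and let
$\|W\|_\psi=\inf\{b>0:Ee^{|W|/b}\le2\}$. Then
$E|W|^r\le2\,r!\,\|W\|_\psi^r$ for integers $r\ge1$, and
$\|W-EW\|_\psi\le2\|W\|_\psi$. As $\omega$ is concave,
\begin{equation}\label{onestep}
|g(X_k)-P_kg(X_{k-1})|\le[g]\,\omega(\eta_k).
\end{equation}

\begin{lemma}\label{L1}
Let $j\le k$, and let $g$ be a complex function with $[g]<\infty$.

{\rm 1)} For the chain started from any $x$ at time $j$,
$$\|g(X_k)-P_{j,k}g(x)\|_\psi\le C[g].$$

{\rm 2)} For any coupling as in {\bf (1)},
$$
\big\|\omega(|X_k-X_k'|)\big\|_2\le
C_1e^{-\beta\eps(k-j)}\omega(|x-y|).
$$
In particular, $[P_{j,k}g]\le C_1e^{-\beta\eps(k-j)}[g]$.
\end{lemma}

\begin{proof}
1) By {\bf (2)}, every $P_i(x,\cdot)$ has a finite first moment.
Backward induction and {\bf (1)} then show that $E_{i,y}|X_k|$ is
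finite and Lipschitz in $y$. Also by {\bf (1)}, the function
$y\mapsto E_{i,y}X_k$ has Lipschitz constant $Ke^{-\eps(k-i)}$. Hence
the martingale differences
$$d_i=K^{-1}\big(E(X_k|\F_i)-E(X_k|\F_{i-1})\big),\qquad j<i\le k,$$
satisfy $|d_i|\le e^{-\eps(k-i)}\eta_i$. Therefore
$E(|d_i|^2e^{|d_i|}|\F_{i-1})\le\eps e^{-2\eps(k-i)}$, and these
bounds sum to at most $2$. Lemma \ref{LA} of the Appendix gives
\begin{equation}\label{conc}
\|X_k-E_{j,x}X_k\|_\psi\le3K .
\end{equation}
Now compare $g(X_k)$ with $g(E_{j,x}X_k)$ and use $\omega(r)\le1+2r$.

2) Let $D=|X_k-X_k'|$ and $r=ED$. Since $|EX_k-EX_k'|\le r$,
\eqref{conc} gives $\|D\|_4\le r+C$. By the H\"older and Jensen
inequalities,
$$
\|D\|_2\le r^{1/3}(r+C)^{2/3}\le C\omega(r),\qquad
\|D^\beta\|_2\le r^\beta .
$$
Finally, $\omega(r)\le Ke^{-\beta\eps(k-j)}\omega(|x-y|)$ by {\bf (1)}.
\end{proof}

The next lemma bounds the variance of a nonnegative function by its
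mean, however small the mean is.

\begin{lemma}\label{L2}
If $g\ge0$ and $[g]\le b$, then
$$
\Var g(X_j)\le Cb\,Eg(X_j)+Cb^2J_j,\qquad
J_j=\sum_{i=1}^je^{-2\beta\eps(j-i)}E(\eta_i^2;\ \eta_i>1).
$$
\end{lemma}

\begin{proof}
We may assume $b>0$. The martingale $N_i=P_{i,j}g(X_i)$,
$0\le i\le j$, is nonnegative and $N_0=Eg(X_j)$. By \eqref{onestep}
and Lemma \ref{L1},
\begin{equation}\label{incr}
|N_i-N_{i-1}|\le C_1b\,e^{-\beta\eps(j-i)}\omega(\eta_i).
\end{equation}
Put $h=2C_1b$. If $N_0>h$, the claim follows from
$\Var g(X_j)\le Cb^2$.

Otherwise let $\tau$ be the first $i$ with $N_i>h$, and $\tau=j$ if
there is none. Lemma \ref{L1}, applied at time $\tau$, gives
$$
E(N_j-N_\tau)^2\le Cb^2P(N_\tau>h)\le Cb^2N_0/h .
$$
On $\{N_\tau>2h\}$ we have $N_\tau-N_{\tau-1}>N_\tau/2>h$. By
\eqref{incr} this forces $\eta_\tau>1$, and then
$\omega(\eta_\tau)\le2\eta_\tau$. Consequently
$$
EN_\tau^2\le2hEN_\tau+4\sum_{i=1}^j
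E\big((N_i-N_{i-1})^2;\ \eta_i>1\big)\le2hN_0+Cb^2J_j .
$$
It remains to use $\Var N_j\le E(N_j-N_\tau)^2+EN_\tau^2$.
\end{proof}

\subsection{Multiplicative Poisson equation}

Let $V$ be a centered complex random variable with
$\|V\|_\psi\le b\le\frac1{12}$. The exponential series gives
$|Ee^V-1|\le4b^2$ and $\|e^V-1\|_2\le6b$. So, whenever
$\|W-EW\|_\psi\le b\le\frac1{12}$, we may define
$\Phi(W)=\log Ee^{W-EW}$ by the principal branch. For two such
variables on one probability space,
\begin{equation}\label{Phi}
|\Phi(W)|\le8b^2,\qquad |\Phi(W)-\Phi(W')|\le\|W-W'\|_2 .
\end{equation}
To see the second bound, let $V_r=(1-r)(W-EW)+r(W'-EW')$,
$0\le r\le1$, and apply the Cauchy--Schwarz inequality to
$$
\frac d{dr}\Phi(V_r)=\frac{E\big((e^{V_r}-1)(V_1-V_0)\big)}{Ee^{V_r}} .
$$

\begin{lemma}\label{L3}
For complex $|z|\le c$ there are functions $u_0,\dots,u_n$ with
$u_n=0$, $[u_j]\le C|z|$ and
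$$
E_{j,x}\exp\Big(z\sum_{i=j+1}^nH_i(X_i)\Big)=e^{u_j(x)} .
$$
They are real when $z$ is real.
\end{lemma}

\begin{proof}
Choose $T\ge1$ with $C_1e^{-\beta T}\le\frac14$, and put
$A=4C_1(T+1)$. We construct $u_j$ with $[u_j]\le A|z|$ by backward
induction.

Let $j<n$ and $k=\min(j+\lceil T/\eps\rceil,n)$, so that
$\eps(k-j)\le T+1$. For the chain started from $x$ at time $j$, put
\begin{equation}\label{W}
W_x=z\sum_{i=j+1}^kH_i(X_i)+u_k(X_k).
\end{equation}
By Lemma \ref{L1}, $\|W_x-EW_x\|_\psi\le C(T+1+A)|z|$, which is at
most $\frac1{12}$ if $c$ is small. Define $u_j(x)=EW_x+\Phi(W_x)$.
Then $e^{u_j(x)}=Ee^{W_x}$, and the required identity follows from
the Markov property. Here we treat real $z$ first. The integrands are
then positive, and the result gives absolute convergence for complex
$z$.

Now couple the chains started from $x$ and $y$. Either $u_k=0$ or
$\eps(k-j)\ge T$. In both cases \eqref{Phi} and Lemma \ref{L1} give
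$$
|u_j(x)-u_j(y)|\le2\|W_x-W_y\|_2
\le2|z|\Big(C_1(T+1)+\frac A4\Big)\omega(|x-y|).
$$
The right-hand side equals $A|z|\omega(|x-y|)$.
\end{proof}

\subsection{Stochastic exponential}

\begin{lemma}\label{L4}
For real $|z|\le c$, we have $\log Ee^{z(S-ES)}\le Cz^2(\Var S+J)$.
\end{lemma}

\begin{proof}
Let $U_k=zH_k+u_k$. Then $[U_k]\le C|z|$ and
$e^{u_{k-1}}=P_ke^{U_k}$. Set
$$
\zeta_k=U_k(X_k)-P_kU_k(X_{k-1}),\quad
q_k=\log E(e^{\zeta_k}|\F_{k-1})\ge0,\quad Q=\sum_{k=1}^nq_k .
$$
Since $q_k=u_{k-1}(X_{k-1})-P_kU_k(X_{k-1})$, we have
\begin{equation}\label{dec}
\zeta_k=zH_k(X_k)+u_k(X_k)-u_{k-1}(X_{k-1})+q_k .
\end{equation}
Summing gives $\sum_k\zeta_k=zS-u_0(X_0)+Q$. The $\zeta_k$ are square
integrable martingale differences, so
\begin{equation}\label{ident}
EQ=\log Ee^{z(S-ES)}<\infty,\qquad
\sum_kE\zeta_k^2=\Var(zS+Q).
\end{equation}

\emph{The mean of $Q$.} By \eqref{onestep},
$|\zeta_k|\le C|z|\omega(\eta_k)$. For small $c$ this is at most
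$\max(1,\eta_k)$. Hence
$$
Eq_k\le\tfrac12E\zeta_k^2e^{|\zeta_k|}
\le2E\zeta_k^2+Cz^2E\big(\eta_k^2e^{\eta_k};\ \eta_k>1\big).
$$
Together with \eqref{ident}, this yields
\begin{equation}\label{EQ}
EQ\le4z^2\Var S+4\Var Q+Cz^2J .
\end{equation}

\emph{The variance of $Q$.} Let $m=\lceil1/\eps\rceil$, so that
$1\le m\eps\le2$. For $0<k-j\le m$ put
$g_{j,k}(x)=E_{j,x}\sum_{l=j+1}^kq_l$. With $W_x$ defined by
\eqref{W} for these $j$ and $k$, identity \eqref{dec} shows that
$$
g_{j,k}(x)=u_j(x)-EW_x=\Phi(W_x).
$$
We apply Lemmas \ref{L1} and \ref{L3} to the first expression and
\eqref{Phi} to the second, and obtain
\begin{equation}\label{g}
[g_{j,k}]\le C|z|,\qquad 0\le g_{j,k}\le Cz^2 .
\end{equation}

Let $k_i=\min(im,n)$ and $Q_i=\sum_{k_{i-1}<k\le k_i}q_k$ for
$1\le i\le\lceil n/m\rceil$. Since $q_k\ge0$ is
$\F_{k-1}$-measurable, the classical energy inequality applies:
\begin{equation}\label{energy}
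EQ_i^2\le2\sum_{k_{i-1}<k\le k_i}E\big(q_k\,g_{k-1,k_i}(X_{k-1})\big)
\le Cz^2EQ_i .
\end{equation}
For $1\le r<i$ we have $E(Q_i|\F_{k_{i-r}})=g(X_{k_{i-r}})$, where
$$g=P_{k_{i-r},k_{i-1}}\,g_{k_{i-1},k_i}\ge0 .$$
By \eqref{g} and Lemma \ref{L1}, $[g]\le C|z|e^{-\beta r}$. So Lemma
\ref{L2} gives
\begin{equation}\label{far}
\Var E(Q_i|\F_{k_{i-r}})\le
Ce^{-\beta r}\big(|z|EQ_i+z^2J_{k_{i-r}}\big).
\end{equation}
For fixed $r\ge1$ the times $k_{i-r}$ are $m$ apart, and therefore
$\sum_{i>r}J_{k_{i-r}}\le CJ$.

Now write
$$
Q-EQ=\sum_{r\ge0}\sum_{i>r}
\big(E(Q_i|\F_{k_{i-r}})-E(Q_i|\F_{k_{i-r-1}})\big).
$$
The terms of each inner sum are orthogonal, and the second moment of
the $i$-th one is at most $\Var E(Q_i|\F_{k_{i-r}})$. By
\eqref{energy} for $r=0$ and \eqref{far} for $r\ge1$, the inner sum
has second moment at most $Ce^{-\beta r}(|z|EQ+z^2J)$. Minkowski's
inequality gives
$$
\Var Q\le C|z|\,EQ+Cz^2J .
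$$
Insert this into \eqref{EQ}. For small $c$, the term $C|z|EQ$ is
absorbed by the left-hand side.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
By Lemma \ref{L3}, the function $Ee^{z(S-ES)}$ is analytic and has no
zeros in a neighbourhood of a disc $|z|\le R$, with $R=R(K,\beta)$.
Let $\Lambda(z)=\sum_{r\ge2}b_rz^r$ be its logarithm, so that
$b_2=\frac12\Var S$. For $R$ small enough, Lemma \ref{L4} gives
$$
\operatorname{Re}\Lambda(z)\le\Lambda(\operatorname{Re}z)
\le C(\Var S+J),\qquad |z|\le R .
$$
Carath\'eodory's inequality states that
$|b_r|\le2R^{-r}\max_{|z|=R}\operatorname{Re}\Lambda(z)$. Summing
over $r\ge3$ proves the claim for $|z|\le R/2$.
\end{proof}

\section{The proof of Theorem \ref{T1}}

We write $a=a_n$ and $s=s_n$, and take $n$ large. By \eqref{stand} and
\eqref{D},
\begin{equation}\label{small}
a^2/n\le t^2=o(\eps).
\end{equation}

\subsection{Removal of large noise values}

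Truncation of $\xi_k$ could destroy the contraction in mean, so we
use conditioning. Put $\delta_n=nP(Z>a^2)$. For every $\theta\ge1$ we
have $\delta_n\le a^2e^{-\theta a^2}\ell_n(\theta)$, whence
\begin{equation}\label{delta}
a^{-2}\log\delta_n\to-\infty .
\end{equation}
Realize the noise as
$$\xi_k=(1-\chi_k)\xi_k'+\chi_k\xi_k'',$$
where all the variables $\chi_k,\xi_k',\xi_k''$ are independent. Here
$\chi_k$ is Bernoulli with mean $P(t|\xi_k|>a^2)$. The variables
$\xi_k'$ and $\xi_k''$ have the laws of $\xi_k$ conditioned on
$t|\xi_k|\le a^2$ and on $t|\xi_k|>a^2$, respectively. If the latter
event is null, $\xi_k''$ is arbitrary.

Let $\widehat X_k$ and $\widehat S_n$ be defined by \eqref{chain} with
the noise $(\xi_k')$. Then
\begin{equation}\label{equal}
P(S_n\ne\widehat S_n)\le\delta_n .
\end{equation}
Moreover, $t|\xi_k'|$ is stochastically dominated by $Z\wedge a^2$.

\subsection{The verification of (1)--(3)}\label{ver}

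Fix $\theta\ge1$ and a unit vector $\mathbf e\in\R^p$. We check the
conditions of Proposition \ref{P} for the chain $\theta t\widehat X_k$
and the functions
$$
x\mapsto\theta t\eps\,\big\langle\mathbf e,H_k(x/(\theta t))\big\rangle .
$$
The corresponding sum is
$S=\theta(a/s)\langle\mathbf e,\widehat S_n\rangle$. Take $n$ so
large that $\delta_n\le\frac12$ and $K\theta t\le\frac12$.

The law of $(\xi_k')_{k\le n}$ has density at most
$(1-\delta_n)^{-1}\le2$ with respect to the law of $(\xi_k)_{k\le n}$.
Also, $\varrho\le e^{-\eps}$. So {\bf (1)} holds, with $2K$ in place
of $K$, when both chains are driven by the same noise.

Condition {\bf (3)} holds because
$\theta t\,\omega(r/(\theta t))\le\omega(r)$ for $\theta t\le1$.

For {\bf (2)}, note that $\eta_k\le K\theta t(|\xi_k'|+1)$. If
$\eta_k>1$, then $K\theta t|\xi_k'|>\frac12$ and
$\eta_k^2e^{\eta_k}\le e^{2\eta_k}\le e^{4K\theta t|\xi_k'|}$. Hence,
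for all $x$,
$$
\begin{aligned}
E_{k-1,x}\big(\eta_k^2e^{\eta_k};\ \eta_k>1\big)
&\le\frac{a^2}n\,\ell_n(4K\theta),\\
E_{k-1,x}\big(\eta_k^2e^{\eta_k};\ \eta_k\le1\big)
&\le4eK^2\theta^2t^2 .
\end{aligned}
$$
By \eqref{L} and \eqref{small}, condition {\bf (2)} holds for large
$n$, and
\begin{equation}\label{Jsmall}
J=o(a^2).
\end{equation}
How large $n$ must be depends on $\theta$, but the constants in
Proposition \ref{P} do not.

\subsection{The mean and the covariance}

We show that
\begin{equation}\label{L2close}
E|S_n-\widehat S_n|^2=o(s^2).
\end{equation}
Let $S^{[k]}$ be the sum \eqref{chain} generated by
$\xi_1,\dots,\xi_k,\xi'_{k+1},\dots,\xi'_n$. Then $S^{[0]}=\widehat S_n$
and $S^{[n]}=S_n$. The chains defining $S^{[k]}$ and $S^{[k-1]}$ agree
before time $k$. At time $k$ their distance is at most
$2K\chi_k|\xi_k''|$, and afterwards both are driven by
$\xi'_{k+1},\dots,\xi'_n$.

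Let $\mathscr G=\sigma(\chi_j,\xi_j'':j\le n)$. Condition on
$\mathscr G$ and on $\xi_1',\dots,\xi_k'$, and apply part 2) of Lemma
\ref{L1} to the chain of Section \ref{ver} with $\theta=1$. This gives
$$
\begin{aligned}
\frac as\,E\big(|S^{[k]}-S^{[k-1]}|^2\,\big|\,\mathscr G\big)^{1/2}
&\le C\eps\sum_{i\ge k}e^{-\beta\eps(i-k)}
\omega\big(2Kt\chi_k|\xi_k''|\big)\\
&\le Ct\chi_k|\xi_k''|,
\end{aligned}
$$
where we used that $t|\xi_k''|>a^2\ge1$ when $\chi_k=1$. By the
conditional Minkowski inequality, independence and the Cauchy--Schwarz
inequality,
$$
\frac{a^2}{s^2}E|S_n-\widehat S_n|^2
\le CE\Big(\sum_kt\chi_k|\xi_k''|\Big)^2
\le C(1+\delta_n)\,nE(Z^2;\ Z>a^2).
$$
The right-hand side is at most $Ca^2\ell_n(1)$, which proves
\eqref{L2close}. In particular,
\begin{equation}\label{moments}
E\widehat S_n-ES_n=o(s),\qquad s^{-2}\cov(\widehat S_n)\to B .
\end{equation}

\subsection{Completion of the proof}

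Fix $\lambda\in\R^p\setminus\{0\}$. Apply Proposition \ref{P} as in
Section \ref{ver}, with $\mathbf e=\lambda/|\lambda|$,
$z=|\lambda|/\theta$ and $\theta\ge\max(1,|\lambda|/c)$. By
\eqref{Jsmall} and \eqref{moments},
$$
\varlimsup_{n\to\infty}\Big|\frac1{a^2}\log
E\exp\Big(\frac as\langle\lambda,\widehat S_n-E\widehat S_n\rangle\Big)
-\frac12\langle\lambda,B\lambda\rangle\Big|
\le\frac{C|\lambda|\langle\lambda,B\lambda\rangle}\theta .
$$
The left-hand side does not depend on $\theta$, so it is zero.

The limit $\frac12\langle\lambda,B\lambda\rangle$ is finite and
differentiable on $\R^p$, and its Legendre transform is \eqref{rate}.
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the family
$(\widehat S_n-E\widehat S_n)/(as)$ satisfies the large deviation
principle with speed $a^2$ and this rate function. By \eqref{delta},
\eqref{equal} and \eqref{moments}, it is exponentially equivalent to
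$(S_n-ES_n)/(as)$. The latter therefore satisfies the same principle
\cite[Theorem 4.2.13]{DZ}.\qed

\section{The proof of Theorem \ref{T2}}

In this section constants are only required to be independent of $n$,
and we pass to subsequences without further mention. The chains
\eqref{AR} satisfy Assumption \ref{A1} with $K=1$. If $m\eps\ge1$, then
\begin{equation}\label{weights}
\sum_{k=1}^mX_k=\sum_{j=1}^mw_j\xi_j,\qquad 0\le w_j\le\frac1\eps,
\qquad w_j\ge\frac1{3\eps}\ \text{ for }j\le\lceil m/2\rceil .
\end{equation}
Indeed, $w_j=(1-\varrho^{m-j+1})/\eps$ and $1-e^{-1/2}>\frac13$.

In the first two cases below we construct a sum with
\begin{equation}\label{obstr}
S_n\ge0,\qquad ES_n\le Cas,\qquad cs^2\le\Var S_n\le Cs^2 .
\end{equation}
Then \eqref{cov} holds along a subsequence with $B>0$, so that $I$ is
finite everywhere. But $(S_n-ES_n)/(as)\ge-C$, which contradicts the
lower bound of the MDP.

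\subsection{Failure of (D)}

Here $\eps^{3/2}s\le Ca$. Let $\xi_k$ be symmetric, with $|\xi_k|$
distributed as $\Xi$. Put
$$
m=\big\lceil\max(\eps^2s^2,1/\eps)\big\rceil\le n,\qquad
h=\eps s/\sqrt m\le1 .
$$
Take $H_k(x)=hx^+$ for $k\le m$ and $H_k=0$ for $k>m$.

We have $x^+=(x+|x|)/2$, and by symmetry $\sum_{k\le m}X_k$ and
$\sum_{k\le m}|X_k|$ are uncorrelated. So \eqref{weights} gives
$\Var S_n\ge ch^2m\eps^{-2}=cs^2$. The matching upper bound is
\eqref{varbound}, applied with $m$ in place of $n$. Finally,
$EX_k^2\le1/\eps$, and hence
$$
ES_n\le hm\eps^{-1/2}=s\sqrt{m\eps}
\le\sqrt2\,s\max(\eps^{3/2}s,1)\le Cas .
$$
This is \eqref{obstr}.

From now on \eqref{D} holds and \eqref{L} fails. Then, for some
$\theta\ge1$ and $c_0\in(0,1]$, one of the two terms of
$\ell_n(\theta)$ is at least $2c_0$ along a subsequence.

\subsection{Failure of (L): the quadratic term}

Here
$$E(\Xi^2;\ Z>1/\theta)\ge2c_0\eps^2s^2/n .$$
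Let $\xi_k$ be distributed as $\chi\,\Xi\,\mathbf 1_{\{Z>1/\theta\}}$,
where $\chi$ is an independent Bernoulli variable. We can choose
$E\chi\le\frac12$ so that $E\xi_k^2=c_0\eps^2s^2/n$. Then
$$
\Var\xi_k\ge\tfrac12E\xi_k^2,\qquad E\xi_k\le\theta tE\xi_k^2 .
$$
Take $H_k(x)=x$. By \eqref{weights}, $S_n\ge0$ and its variance is of
order $s^2$. Moreover $ES_n\le n\eps^{-1}E\xi_1\le c_0\theta as$. This
is again \eqref{obstr}.

\subsection{Failure of (L): the exponential term}

We have
$$
E\big(e^{\theta(Z\wedge a^2)};\ Z>1/\theta\big)
\le\sum_{1\le j\le\theta a^2}e^{j+1}P(Z>j/\theta)
$$
and $\sum_{j\ge1}e^{1-j}<2$. So there is $u=u(n)\in[1/\theta,a^2]$ with
$$
P(Z>u)\ge q:=c_0a^2n^{-1}e^{-2\theta u}.
$$
Let $\xi_k=u/t$ with probability $q$, and $\xi_k=0$ otherwise. Then
Assumption \ref{A2} holds. Take $H_k(x)=x$. By \eqref{weights},
$$
\Var S_n\le c_0u^2e^{-2\theta u}s^2\le s^2,\qquad
ES_n\le c_0ue^{-2\theta u}as\le as .
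$$
In particular, \eqref{cov} holds along a subsequence, with $B\le1$.

Fix $y>3$ and put $k=\lceil ya^2/u\rceil\le2ya^2/u$ and
$m=\lceil n/2\rceil$. By \eqref{small}, $k=o(n)$ and $q\to0$. If
exactly $k$ of $\xi_1,\dots,\xi_m$ are nonzero, then
$S_n\ge ku/(3\eps t)\ge yas/3$. For large $n$, this event has
probability at least
$$
\Big(\frac{mq}k\Big)^k(1-q)^m
\ge\Big(\frac{c_0e^{-2\theta u}}{4\theta y}\Big)^{2ya^2/u}e^{-2a^2}
\ge\exp\big(-Ca^2y\log y\big),
$$
where $C$ depends only on $\theta$ and $c_0$. Therefore
$$
\varliminf_{n\to\infty}\frac1{a^2}\log
P\Big(\frac{S_n-ES_n}{as}\ge\frac y3-1\Big)\ge-Cy\log y .
$$
Under the MDP the left-hand side would be at most $-\frac12(y/3-1)^2$.
This is impossible for large $y$.\qed

\section{Examples with explicit range}

\subsection{Weibull envelopes: the proof of Corollary \ref{C}}

Let $v=\eps^2s^2/n\le1$ and $L=\log(e+1/v)$. Then $a^2/n=vt^2$ and
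$v/4\le e^{-L}\le v$. Condition \eqref{range} is the conjunction of
\eqref{D} and
\begin{equation}\label{two}
tL^\nu\to0,\qquad ta^{2\nu-2}\to0 .
\end{equation}
So we assume \eqref{D}, which gives $t\to0$, and show that \eqref{L}
is equivalent to \eqref{two}. For $\nu=0$ both hold automatically. Let
$\nu>0$, fix $\theta\ge1$ and put $r=(\kappa\theta t)^{-1/\nu}$, so
that $\{Z>1/\theta\}=\{Y>r\}$.

Suppose \eqref{L} holds. For large $n$ it gives
$$
e^{-r}\le vt^2\le e^{-L},\qquad
\exp\big(-(a^2/(\kappa t))^{1/\nu}\big)=P(Z>a^2)\le e^{-\theta a^2}.
$$
Hence $tL^\nu\le1/(\kappa\theta)$ and
$ta^{2\nu-2}\le1/(\kappa\theta^\nu)$. As $\theta$ is arbitrary,
\eqref{two} follows.

Suppose \eqref{two} holds. If $\nu\le1$, then $Z\le\kappa tY$. If
$\nu>1$, then
$$
Z\wedge a^2\le Z^{1/\nu}a^{2-2/\nu}=(\kappa ta^{2\nu-2})^{1/\nu}Y .
$$
In both cases $Z^2+e^{\theta(Z\wedge a^2)}\le Ce^{Y/2}$ for large $n$,
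and so $\ell_n(\theta)\le Ct^{-2}e^{L-r/2}$. This tends to zero,
because $r/L\to\infty$ and $r/\log(1/t)\to\infty$.\qed

\subsection{One homogeneous chain}

Let $f_k=f$, the starting point and the law of $\xi_k$ depend neither
on $k$ nor on $n$. Suppose that Assumption \ref{A1} holds with a fixed
$\varrho$, and that $Ee^{\delta|\xi_1|}<\infty$ for some $\delta>0$.
This covers the strict contractions and the stable linear recursions
of \cite{DJL}. (The Lipschitz continuity of $f$ in the noise is not
listed among the assumptions there, but is used in the proofs.)

A power of the transition kernel $P$ is a contraction for the
Kantorovich distance. So the law of $X_k$ converges in this distance
to an invariant law $\mu$. Let $H$ be Lipschitz with $\int H\,d\mu=0$.
Then $P^kH$ is $C\varrho^k$-Lipschitz and has $\mu$-mean zero, so that
$ES_n=O(1)$.

A small constant multiple of the chain satisfies {\bf (1)} and
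{\bf (2)}. By \eqref{conc}, each moment of $X_j$ is therefore bounded
in $j$. It follows that
$$\cov\big(H(X_j),H(X_{j+k})\big)=\cov\big(H(X_j),P^kH(X_j)\big)$$
is $O(\varrho^k)$ uniformly in $j$, and tends to
$\int H(P^kH)^*d\mu$ as $j\to\infty$; here $^*$ denotes transposition.
Thus \eqref{cov} holds with $s_n=\sqrt n$ and
$$
B=\int HH^*d\mu+\sum_{k\ge1}\int\big(H(P^kH)^*+(P^kH)H^*\big)d\mu .
$$
After rescaling $H$ and the noise by constants, Theorem \ref{T1} and
Corollary \ref{C} with $\nu=1$ give the MDP for $S_n/(a_n\sqrt n)$
whenever $a_n\to\infty$ and $a_n=o(\sqrt n)$. Taking $H_n=0$ and
adding the constant $H(X_0)$, we get the same for
$\sum_{i=1}^nH(X_{i-1})$. The choice $a_n=n^{\alpha-1/2}$ gives the MDP
of Theorems 2.1 and 2.2 in \cite{DJL}.

\section{Statistical example}

Consider \eqref{AR} with standard Gaussian noise, where $\eps\to0$ and
$n\eps\to\infty$. The stationary standard deviation
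$\sigma=(1-\varrho^2)^{-1/2}$ measures how close the model is to a
unit root. It can be estimated by the mean absolute value
$$
\widehat\sigma_n=\sqrt{\frac\pi2}\ \frac1n\sum_{k=1}^n|X_k| .
$$

\begin{theorem}
In this model, let $a_n\to\infty$. The family
$a_n^{-1}\sqrt{n\eps}\,(\widehat\sigma_n/\sigma-1)$ satisfies the
large deviation principle with speed $a_n^2$ and rate function
$$\frac{y^2}{2(\pi-4+2\log2)}$$
if and only if $a_n=o(\sqrt{n\eps})$.
\end{theorem}

\begin{proof}
The family is bounded below by $-a_n^{-1}\sqrt{n\eps}$ and the rate
function is finite everywhere. This gives necessity.

For sufficiency, take $H_k(x)=|x|$ and $s_n=\sqrt n/\eps$. With
$\nu=\frac12$, condition \eqref{range} is exactly
$a_n=o(\sqrt{n\eps})$. Let
$\sigma_k^2=EX_k^2=\sigma^2(1-\varrho^{2k})$. For $j\le k$, the
formula for absolute moments of a Gaussian pair gives
$$
\cov(|X_j|,|X_k|)=\sigma_j\sigma_k\,
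g\big(\varrho^{k-j}\sigma_j/\sigma_k\big),
$$
where $g(r)=\frac2\pi(\sqrt{1-r^2}+r\arcsin r-1)\in[0,r^2]$. We have
$\sigma^2\sim1/(2\eps)$. Also $\sigma_j/\sigma\to1$ uniformly over
$j\ge\sqrt{n/\eps}$, and $\sqrt{n/\eps}=o(n)$. Comparing the sum over
$k$ with an integral, we obtain
$$
\frac{\Var S_n}{s_n^2}\to B=\int_0^1g(r)\frac{dr}r
=\frac{\pi-4+2\log2}\pi .
$$
Finally,
$0\le1-E\widehat\sigma_n/\sigma\le n^{-1}\sum_k\varrho^{2k}\le1/(n\eps)$.
So the family in question equals
$$\big(\sqrt\pi+o(1)\big)\frac{S_n-ES_n}{a_ns_n}+o(1)$$
with nonrandom $o(1)$ terms, and Theorem \ref{T1} applies.
\end{proof}

\appendix
\section{Exponential moments of vector martingales}

The following dimension-free bound is a special case of inequalities
of Pinelis \cite{Pi}. We include the short proof.

\begin{lemma}\label{LA}
Let $d_1,\dots,d_n$ be martingale differences in $\R^d$ such that
$E(|d_i|^2e^{|d_i|}|\F_{i-1})\le b_i$, with nonrandom $b_i$. Then
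$$
E\cosh\Big|\sum_{i=1}^nd_i\Big|\le\exp\Big(\frac12\sum_{i=1}^nb_i\Big).
$$
\end{lemma}

\begin{proof}
The function $G(y)=\cosh|y|$ is smooth. Each eigenvalue of its Hessian
is $\cosh|y|$ or $\sinh|y|/|y|$, and so is at most $G(y)$. Moreover,
$G(y+h)\le G(y)e^{|h|}$. By Taylor's formula,
$$
G(y+h)\le G(y)+\langle\nabla G(y),h\rangle+\tfrac12G(y)|h|^2e^{|h|} .
$$
For $M_i=d_1+\dots+d_i$ this gives
$EG(M_i)\le(1+b_i/2)EG(M_{i-1})$, and the claim follows by induction.
\end{proof}

\end{document}
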